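# Recovering the tails of small additive noise from curved boundaries and corners

Claude

*Autonomous unpublished manuscript*

## Abstract

Schubr found the Wasserstein rates for recovering a bounded, compactly supported noise density from $N$ observations of $X+bZ$, where $X$ has a known power-law density on a smooth positively curved convex body in dimension $d\ge2$. We show that these rates can fail even under Gaussian tails, because the central mass of the noise hides radial perturbations of its tails. For smooth bounded-ratio perturbations of the Gaussian law, with $N$ at most polynomial in $1/b$ and $1\le p\le2$, the exact $W_p$ exponent is the smaller of the compact-support exponent and $1/(2p)$. A cube keeps its compact-support exponent. Thus, on a strongly log-concave class in the plane, the square outperforms the disc in $W_2$ when $N\asymp b^{-A}$ with $A>7$. For the class of all laws with a bounded $q$th moment, we find the exact exponents for estimation, testing and inverse stability for every $p<q$, in an explicit range of sample sizes. At the disc with $N\le b^{-q}$, the $W_2$ estimation rate $(Nb)^{-1/5}$ holds for $q>6$ and fails by a power for $2<q<6$.

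## 1 Introduction

Small noise added to a known compactly supported law can be recovered from the observations near the boundary. Schubr [1] found the sharp rates when the noise density is supported on a ball and bounded above and below there. Under these assumptions a uniform curved body has two advantages over a polytope. Its effective sample size is $Nb$ against $Nb^d$, and its degree of ill-posedness is $(d+1)/2$ against $d$. The assumptions exclude Gaussian noise, and one might expect light tails to be an adequate substitute. We show that at a curved boundary they are not, and we find the exponents that hold instead.

The obstruction is geometric. To leading order, a curved boundary records the noise mass of halfspaces, with Poisson fluctuations. A long thin oscillating perturbation is registered only by halfspaces whose boundary nearly contains it. If it points at the origin, those halfspaces cut through the centre of the noise law. It must then be detected against the fluctuations of the central mass, however far out it lies. A corner of a cube instead sees the tail through an orthant that misses the centre.

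Section 2 treats Gaussian tails at polynomial sample sizes and compares the two geometries. Section 3 treats arbitrary laws under a $q$th moment bound, at sample sizes up to $b^{-q}$, with a further restriction for some unbounded latent densities.

## 2 Gaussian tails at curved boundaries and corners

We replace the compactly supported reference density by the standard Gaussian. At polynomial sample sizes, a curved boundary then allows no $W_2$ exponent above $1/4$, however smooth the noise is. A cube has no such ceiling.

### 2.1 Model and results

Let $K\subset\mathbb R^d$, $d\ge2$, be a convex body with $C^\infty$ boundary, positive Gauss curvature and support function $h_K$. Its signed distance function, negative inside, is $\varrho(y)=\max_{|n|=1}\{n\cdot y-h_K(n)\}$. The latent variable $X$ has a known density $g$ on $K$, smooth and positive in the interior. Near the boundary $g=w|\varrho|^\alpha$, where $\alpha>-1$ and $w$ is smooth and positive up to the boundary. The uniform law has $\alpha=0$.

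We observe $N$ independent copies of $Y=X+bZ$, with $Z\sim P$ independent of $X$. Their density is $T_bP(y)=\int g(y-bz)\,P(dz)$. Put

$$\kappa=\alpha+1,\qquad r=\kappa+\frac{d-1}2,\qquad M=Nb^\kappa .$$

We write $\langle x\rangle=(1+|x|^2)^{1/2}$, $\alpha_\pm=\max(\pm\alpha,0)$ and $H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$. Constants never depend on $N$ or $b$.

For a class $\mathcal C$ of noise laws we study the three quantities of [1], indexed by $\gamma\in\{0,\frac12,1\}$. Procedures may be randomized.

- $\mathcal R_1$ is the minimax expected $W_p$ loss.
- $\mathcal R_{1/2}$ is the minimax $W_p$ separation for testing $P=P_0$ within $\mathcal C$ with both errors at most $1/4$, maximized over $P_0\in\mathcal C$.
- $\mathcal R_0$ is the inverse modulus $\sup\{W_p(P,P'):P,P'\in\mathcal C,\ H^2(T_bP,T_bP')\le1/N\}$.

We use two results from [1].

**(A)** The density $g_n(x)$ of $h_K(n)-n\cdot X$ equals $x^{r-1}$ times a smooth positive function of $(n,x)$ on a fixed interval $[0,x_0]$. Also $|\widehat g(\xi)|\le C|\xi|^{-r}$ [1, proof of Theorem 6.7].

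**(B)** Fix a density on the unit ball, bounded above and below, which also serves as the null. Over interior perturbations with bounded $H^s$ norm that keep such bounds, the three quantities have order $M^{-\beta}$ for $1\le p\le2$, where

$$\beta=\min\Big\{\frac12,\ \frac{s+1}{2s+2r+\gamma d}\Big\}$$

[1, Theorems 6.1 and 6.7]. For the uniform law on a cube the same holds with $r=d$ and $M=Nb^d$ [1, Theorem 4.1]. The lower bounds are proved in $W_1$. They use sums $\varepsilon h^s\sum_k\pm\psi((z-z_k)/h)$ of disjoint smooth bumps, with $\varepsilon$ any small constant.

Let $f_0$ be the standard Gaussian density. For an integer $s\ge0$, let $\mathcal G_s$ consist of the probability densities $f_0(1+v)$ with $\|\nabla^jv\|_\infty\le1/4$ for $0\le j\le s$. For $s\ge2$ all of them are strongly log-concave.

**Theorem 2.1.** *Fix $1\le p\le2$ and $A<\infty$. As $M\to\infty$ with $N\le b^{-A}$,*

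$$\mathcal R_\gamma(\mathcal G_s)=M^{-\min\{\beta,\,1/(2p)\}+o(1)}.$$

*The testing lower bound holds at the null $f_0$.*

**Theorem 2.2.** *Let $X$ instead be uniform on $[-1,1]^d$. Fix $1\le p\le2$ and $A<\infty$. As $Nb^d\to\infty$ with $N\le b^{-A}$,*

$$\mathcal R_\gamma(\mathcal G_s)=(Nb^d)^{-(s+1)/(2s+2d+\gamma d)+o(1)}.$$

**Corollary 2.3.** *For $d=2$ and $N\asymp b^{-A}$ with $A>2$, the minimax $W_2$ risk on $\mathcal G_2$ is $b^{(A-1)/4+o(1)}$ for the uniform disc and $b^{3(A-2)/10+o(1)}$ for the uniform square. The square has the better exponent exactly when $A>7$.*

On the compactly supported class the disc is better for every $A>2$. In any dimension, the two theorems give this reversal for large $A$ whenever $2s+4>3d$.

Belomestny and Goldenshluger [2] and Goldenshluger and Kim [3] studied how tails affect one-dimensional deconvolution when the error characteristic function has zeros. There, sufficiently light polynomial tails restore the usual rate. Our probes borrow their use of one-sided Laplace inversion. Minimax rates for Poisson tomography on a bounded domain go back to Johnstone and Silverman [4]. That a hyperplane registers only oscillations normal to it is a standard principle of tomography [5]. Niles-Weed and Berthet [6] showed that direct $W_p$ rates depend on $p$ for densities that are not bounded below. Zighem [7] limits comparisons of $W_p$ with sliced distances by using a mass that is isolated in space but not in its projections. Our perturbations instead stay within a constant ratio of a fixed smooth density.

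### 2.2 Radial needles

Fix $0<\delta\le1$ and an integer $m\ge r$. Take nonzero smooth functions $\eta$ and $\psi$, compactly supported in $(1,1+\delta)$ and in the unit ball of $\mathbb R^{d-1}$. Scale them so that

$$u(z)=\eta(z_d/L)\,\partial_1^m\psi(z_1,\dots,z_{d-1})$$

satisfies $|u|\le1$. For large $L$, choose $J\asymp L^{d-1}$ unit vectors $e_k$ at mutual distance at least $10/L$. The *needle* $u_k$ is a rotation of $u$ with axis $e_k$. The needles have mass zero, $\|u_k\|_2^2\asymp L$, and disjoint supports. The union $U$ of the supports lies in $L\le|z|\le(1+2\delta)L$.

A displacement of length $bL$ can carry an observation a distance $bL$ outside $K$. The signal of a needle nevertheless concentrates within distance $O(b)$ of the boundary.

**Lemma 2.4.** *Given $D$, take $m$ sufficiently large. For large $L$ with $bL^2\le1$, all $c\in\mathbb R^J$ and all $T\ge1$,*

$$\Big\|T_b\sum_kc_ku_k\Big\|_2^2\le Cb^{2\alpha+1}L|c|^2,\qquad \int_{|\varrho|\ge bT}|T_bu_k|^2\le Cb^{2\alpha+1}L\,T^{-D}.$$

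*Proof.* The sum $u_c=\sum c_ku_k$ has $L^2$ norm $O(\sqrt L|c|)$. It is also a sum of a bounded number of $m$th derivatives of functions with that norm bound. Hence $\int|\widehat u_c|^2|\xi|^{-2r}\le CL|c|^2$. Plancherel's identity, (A) and $2r-d=2\alpha+1$ give the first estimate.

For the second we may now assume that $T$ is large. Put $t=\varrho(y)/b$. The signal vanishes for $t>3L$. For $t\le-6L$, the points $y-bz$ with $z\in U$ have depth comparable to $b|t|$. Moving the $m$ derivatives onto $g$ gives $|T_bu_k(y)|\le CLb^\alpha|t|^{\alpha-m}$. This region contributes at most $Cb^{2\alpha+1}L^2\max(T,L)^{2\alpha-2m+1}$, which suffices for large $m$.

Now let $T\le|t|\le6L$. Since $bL\le1/L$, all relevant points lie in a collar where $\varrho$ is smooth, and we extend $w$ smoothly to this collar. With $n=\nabla\varrho(y)$,

$$\varrho(y-bz)/b=t-n\cdot z+E(z),\qquad |\nabla^jE(z)|\le C_jL^{-j}\quad(j\ge0,\ |z|\le4L).$$

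Indeed $E=O(bL^2)$, $\nabla E=O(bL)$, and $\nabla^jE=O(b^{j-1})$ for $j\ge2$.

Write $z=Lxe_k+v$ with $1\le x\le2$, $v\perp e_k$ and $|v|\le1$. Set

$$\tau=L\,n\cdot e_k,\qquad V=\max(|t|,|\tau|)\le6L,\qquad F(x,v)=\frac{\tau x-t+n\cdot v-E(z)}V .$$

Then

$$T_bu_k(y)=L(bV)^\alpha\int I(v)\,\partial_1^m\psi(v)\,dv,\qquad I(v)=\int\eta(x)\,w(y-bz)\,F(x,v)_+^\alpha\,dx,$$

where the power is zero for $F\le0$. As functions of $(x,v/V)$, both $F$ and $w(y-bz)$ have bounded derivatives of every order.

The same is true of $I$ as a function of $v/V$. If $|\tau|<V/4$, then $|F|\ge1/4$ and we may differentiate under the integral. If $|\tau|\ge V/4$, then $|\partial_xF|\ge1/8$, and we take $F$ as the variable of integration. The integrable factor $F_+^\alpha$ then no longer depends on $v$, and the remaining factor is compactly supported with bounded derivatives.

Integration by parts now gives $|T_bu_k(y)|\le CLb^\alpha V^{\alpha-m}$. The Gauss map is a diffeomorphism, so the set of $y$ with $V\le V_0$ has volume at most $CbV_0^2/L$. Summing over dyadic $V\ge T$ gives $Cb^{2\alpha+1}LT^{2\alpha-2m+2}$. □

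### 2.3 Lower bounds

Put $\nu=d+\gamma(d-1)$.

**Proposition 2.5.** *Fix $p\ge1$ and $D_0 \geq 0$, and take $m$ sufficiently large. There is $c>0$ with the following property for large $L$ with $bL^2\le1$. Suppose that $P_0\ge2\epsilon L^{-d}dz$ on $U$ and*

$$T_bP_0(y)\ge\vartheta\,b^\alpha\langle\varrho(y)/b\rangle^{-D_0}\qquad\text{when }\varrho(y)\le3bL. \tag{1}$$

*Suppose that $\mathcal C$ contains $P_0$ and all $P_\omega=P_0+\epsilon L^{-d}\sum_k\omega_ku_k\,dz$ with $\omega\in\{-1,1\}^J$. If $M\epsilon^2\le c\,\vartheta L^\nu$, then*

$$\mathcal R_\gamma(\mathcal C)\ge c\,\epsilon\,P_0(U)^{1/p-1}.$$

*Proof.* Let $\omega,\omega'$ be sign vectors or zero. The function $\sum_k\operatorname{sign}(\omega_k-\omega'_k)u_k$ has bounded Lipschitz constant and vanishes off $U$. Its integral against $P_\omega-P_{\omega'}$ is comparable to $\epsilon|\omega-\omega'|_1/J$. Under any coupling, the event that either point lies in $U$ has probability at most $2P_0(U)$. Hölder's inequality gives

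$$W_p(P_\omega,P_{\omega'})\gtrsim\epsilon\,P_0(U)^{1/p-1}\,|\omega-\omega'|_1/J. \tag{2}$$

Let $G_{jk}=\int T_bu_j\,T_bu_k/T_bP_0$. For dyadic $T\ge1$, let $G^{(T)}$ be the unweighted Gram matrix of the $T_bu_k$ on $T\le\langle\varrho/b\rangle<2T$. By (1),

$$0\preceq G\preceq C\vartheta^{-1}b^{-\alpha}\sum_TT^{D_0}G^{(T)}.$$

Lemma 2.4 bounds the operator norm of $G^{(T)}$ by $Cb^{2\alpha+1}L$, and its diagonal entries by this quantity times $T^{-D}$. Take $D=2D_0+2$ and use $\|G^{(T)}\|_{\rm HS}^2\le\|G^{(T)}\|_{\rm op}\operatorname{tr}G^{(T)}$. For $\Gamma=N\epsilon^2L^{-2d}G$ we obtain

$$\max_k\Gamma_{kk}+J^{-1/2}\|\Gamma\|_{\rm HS}\le C\vartheta^{-1}M\epsilon^2L^{1-2d}.$$

Since $L^{1-2d}J^{1-\gamma}\asymp L^{-\nu}$, a small $c$ has the following consequences.

For $\gamma=1$, each $\Gamma_{kk}$ is small. As $P_\omega\ge P_0/2$, neighbouring sign vectors have $NH^2\le C\Gamma_{kk}$. Assouad's lemma [8] and (2) give the claim.

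For $\gamma=1/2$, $\|\Gamma\|_{\rm HS}$ is small. The chi-square divergence of the uniform sign mixture from the null is at most

$$\mathbb Ee^{\omega^\top\Gamma\omega'}-1\le\det(I-\Gamma^2)^{-1/2}-1,$$

as in [1, Section 6.4]. This is small, while (2) separates every $P_\omega$ from $P_0$.

For $\gamma=0$, $\operatorname{tr}\Gamma\le1$. We have $NH^2(T_bP_\omega,T_bP_0)\le\omega^\top\Gamma\omega$, and the right side has average $\operatorname{tr}\Gamma$. Some $\omega$ is therefore admissible in the modulus. □

To verify (1), suppose that $P_0\ge f(z)\,dz$. For small $b$ and $t=\varrho(y)/b$,

$$T_bP_0(y)\ge cb^\alpha\langle t\rangle^{-1}\inf_{|z|\le t_++4}f(z). \tag{3}$$

For $t\ge-1$, integrate over the unit ball centred at $(t+3)\nabla\varrho(y)$, where $y-bz$ has depth between $2b$ and $4b$. For $t<-1$, integrate over $|z|\le1/2$, where the depth is comparable to $b|t|$.

*Lower bounds in Theorems 2.1 and 2.2.* Apply (B) around the Gaussian conditioned on the unit ball. Mix each alternative with the Gaussian conditioned on the complement, using the Gaussian weights. For small $\varepsilon$ the mixtures belong to $\mathcal G_s$. Mixing is a randomization of the data and multiplies all $W_1$ distances by a fixed constant. This gives the lower bound $M^{-\beta}$ in both theorems.

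For the second term in Theorem 2.1, fix $\delta<\min\{1,1/(2A)\}$ and put

$$R=\sqrt{\log M},\qquad\lambda=M^\delta,\qquad L=\lambda R,\qquad\epsilon=M^{-1/2-(s+5)\delta}.$$

Apply Proposition 2.5 to the noise $\lambda Z$ at scale $b'=b/\lambda$, with $Z$ standard Gaussian under $P_0$. Here $b'L^2=b\lambda R^2\to0$.

For $t\le1$, (3) bounds the observation density below by $cb^\alpha\langle t\rangle^{-1}$. For $1<t\le3R$ it gives $cb^\alpha M^{-6}\ge cb^\alpha(\lambda t)^{-6/\delta}$. Thus (1) holds at scale $b'$ with $D_0=6/\delta$ and $\vartheta=c\lambda^\alpha$. The information condition holds because $M\epsilon^2\le\lambda^{-10}$.

In the original variable the perturbation is $\epsilon R^{-d}\sum\omega_ku_k(\lambda z)$, supported in $R\le|z|\le(1+2\delta)R$. There $f_0\ge cM^{-1/2-4\delta}$. The ratio of the perturbation to $f_0$ therefore has derivatives $O(M^{-\delta})$ through order $s$, and the required lower bound on $P_0$ holds. Finally $P_0(U)\le M^{-1/2+\delta}$. Undoing the dilation gives

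$$\mathcal R_\gamma(\mathcal G_s)\ge c\lambda^{-1}\epsilon\,M^{(1/2-\delta)(1-1/p)}\ge cM^{-1/(2p)-(s+7)\delta}.$$

Since $\delta$ is arbitrarily small, this proves the claim. □

### 2.4 Exterior probes

A probe for a test function $\phi$ is a function $a$ with $\mathbb Ea(X+bz)=\phi(z)$ on a specified ball. We build probes from plane waves, which lets us control their distance from $K$. Below, $\Psi(n,t)$ is a function on $\mathbb S^{d-1}\times\mathbb R$ with bounded $t$-derivatives through an order greater than $r+2$.

**Lemma 2.6.** *There is $c_0>0$ such that the following holds for $2\le\Lambda\le c_0/b$. To each $\Psi$ supported in $-1\le t\le2\Lambda$ one can linearly assign a compactly supported $a_\Psi$ with*

$$\mathbb Ea_\Psi(X+bz)=\int\Psi(n,n\cdot z)\,dn\qquad(|z|\le\Lambda).$$

*If $\Psi$ vanishes for $t<t_0$, then $a_\Psi$ vanishes on $\{\varrho<bt_0\}$. For $j=0,1$ and $0<\sigma\le\Lambda$,*

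$$\|\nabla^ja_\Psi\|_2\le Cb^{1/2}(b\sigma)^{-\kappa-j}\,\|\langle\sigma D_t\rangle^{\kappa+j}\Psi\|_2 .$$

*Proof.* Multiply $g_n$ by a smooth cutoff that equals one on $[0,x_0/2]$ and vanishes past $x_0$, obtaining $g_n^\circ$. On $\operatorname{Re}\zeta\ge0$ its Laplace transform is $c(n)\zeta^{-r}+O(|\zeta|^{-r-1})$ for large $|\zeta|$, with $c(n)$ bounded below. This follows from (A) by subtracting a finite combination of the functions $x^{r-1+i}e^{-x}$ and integrating the remainder by parts. The transform therefore has modulus at least $c|\zeta|^{-r}$ on a fixed half-plane $\operatorname{Re}\zeta\ge\zeta_0$.

Let $F_n(x)=\Psi(n,x/b)$. Dividing Laplace transforms on this half-plane gives a $C^1$ function $k_n$ with $k_n*g_n^\circ=F_n$. By the Paley–Wiener theorem it vanishes to the left of the support of $F_n$. By Plancherel's identity,

$$\|e^{-\zeta_0x}k_n\|_{H^{j-(d-1)/2}}\le C\|F_n\|_{H^{\kappa+j}}. \tag{4}$$

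Fix a smooth compactly supported $\chi_K$ equal to one on $\{\varrho\le1\}$, and set

$$a_\Psi(y)=\chi_K(y)\int k_n(n\cdot y-h_K(n))\,dn.$$

The support assertion follows from the formula for $\varrho$. For $|z|\le\Lambda$, the expectation of the integrand at $X+bz$ is $(k_n*g_n)(b\,n\cdot z)$. This involves $g_n$ only on $[0,b(\Lambda+1)]$, where it equals $g_n^\circ$ if $c_0$ is small.

The Fourier slice theorem shows that the Radon transform maps $L^2$ functions on a fixed ball boundedly into $L^2(\mathbb S^{d-1};H^{(d-1)/2})$ [9, Section II.5]. By duality and (4), $\|\nabla^ja_\Psi\|_2^2\le C\int\|F_n\|^2_{H^{\kappa+j}}dn$. Rescale, using $\langle\tau/b\rangle\le(b\sigma)^{-1}\langle\sigma\tau\rangle$. □

For a sufficiently smooth compactly supported $\phi$, put

$$\Phi_\phi(n,t)=\frac1{2(2\pi)^d}\int_{\mathbb R}\widehat\phi(\tau n)|\tau|^{d-1}e^{i\tau t}\,d\tau .$$

Fourier inversion gives $\phi(z)=\int\Phi_\phi(n,n\cdot z)\,dn$, and $\Phi_\phi(-n,-t)=\Phi_\phi(n,t)$.

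Choose a smooth $\chi$ that vanishes for $t\le-1$ and satisfies $\chi(t)+\chi(-t)=1$. Decompose it as $\sum_T\chi_T$ over dyadic $T\ge1$. Here $\chi_1$ is supported in $[-1,2]$, the other $\chi_T$ are supported in $[T/2,2T]$, and $\chi_T^{(i)}=O(T^{-i})$. For dyadic $\Lambda$, the symmetry of $\Phi_\phi$ shows that

$$\Psi=2\sum_{T\le\Lambda}\chi_T\Phi_\phi \tag{5}$$

gives a probe for $\phi$ on $|z|\le\Lambda$. Taking $\sigma=1$ gives $\|a_\Psi\|_2\le Cb^{1/2-\kappa}\|\phi\|_{H^r}$.

Let $a$ be a vector of probes from Lemma 2.6 for a vector $\phi$ of tests supported in $|z|\le\Lambda$. Write $\Sigma=\mathbb E_P[a(Y)a(Y)^\top]$ and $P\phi=\int\phi\,dP$. Bias arises only on the event $\{|Z|>\Lambda,\ \varrho(Y)\ge-b\}$. Since $\mathbb P(\varrho(X)\ge-x)\le Cx^\kappa$, Cauchy–Schwarz gives

$$|\mathbb E_Pa(Y)-P\phi|^2\le C\|\Sigma\|_{\rm op}\,b^\kappa\,\mathbb E[|Z|^\kappa;|Z|>\Lambda]. \tag{6}$$

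### 2.5 From probe moments to risk

Let $\|\cdot\|_{[\gamma]}$ denote the operator, Hilbert–Schmidt and trace norms for $\gamma=0,\frac12,1$. For positive semidefinite $\Sigma$,

$$\|\Sigma\|_{\rm op}\le\|\Sigma\|_{[\gamma]}\le\|\Sigma\|_{\rm op}^{1-\gamma}(\operatorname{tr}\Sigma)^\gamma. \tag{7}$$

**Lemma 2.7.** *Take finitely many vectors $\phi_j$ of bounded continuous tests, and vectors $a_j(Y)$ with second-moment matrices $\Sigma_j$. Let $p_0\ge1$. Suppose that for all $P,P'\in\mathcal C$,*

$$N^{-1}\|\Sigma_j\|_{[\gamma]}+|\mathbb E_Pa_j(Y)-P\phi_j|^2\le v_j^2,$$

$$W_p(P,P')^{p_0}\le\Delta+\mathcal D(P,P'),\qquad\mathcal D(P,P')=\sum_j\min\{\Delta_j,\lambda_j|(P-P')\phi_j|\}.$$

*Then $\mathcal R_\gamma^{p_0}\le C(\Delta+\mathcal E)$, where $\mathcal E=\sum_j\min\{\Delta_j,\lambda_jv_j\}$. The tests and probes may depend on an auxiliary random variable, provided the first hypothesis holds in mean and the second holds for each value.*

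*Proof.* For $\gamma=1$, the sample mean $\bar a_j$ satisfies $\mathbb E|\bar a_j-P\phi_j|\le v_j$. Choose $\widehat P$ in a countable weakly dense subclass to minimize $\sum_j\min\{\Delta_j,\lambda_j|\bar a_j-\widehat P\phi_j|\}$ within $\mathcal E$. The triangle and Jensen inequalities give $\mathbb E\mathcal D(\widehat P,P)\le3\mathcal E$.

For $\gamma=1/2$, let $S_j$ be the average inner product of the vectors $a_j(Y_i)-P_0\phi_j$ over distinct pairs of observations. Let $x=\mathbb E_Pa_j-P_0\phi_j$. Then $S_j=|x|^2+S'+S''$, where the linear and degenerate parts satisfy

$$\mathbb ES'^2\le4|x|^2\|\Sigma_j\|_{\rm op}/N,\qquad\mathbb ES''^2\le4\|\Sigma_j\|^2_{\rm HS}/N^2.$$

We have $\big|\sqrt{|S_j|}-|x|\big|\le|S'|/|x|+\sqrt{|S''|}$, with the first term absent if $x=0$. Hence $\sum_j\min\{\Delta_j,\lambda_j\sqrt{|S_j|}\}$ estimates $\mathcal D(P,P_0)$ with expected error $O(\mathcal E)$. Threshold it at a large multiple of $\mathcal E$ and apply Markov's inequality.

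For $\gamma=0$, use $|\mathbb E_Pa-\mathbb E_{P'}a|^2\le2H^2(\mathbb E_Pa^2+\mathbb E_{P'}a^2)$ for each unit linear combination $a$ of the entries of $a_j$. This gives $|(P-P')\phi_j|\le Cv_j$.

With an auxiliary variable, average each of these bounds and use concavity of the minimum. □

### 2.6 Upper bounds

It suffices to treat $1<p\le2$, since $W_1\le W_p$ and the exponents are continuous in $p$. We write $\lessapprox$ for inequality up to a factor $M^{o(1)}$. For the cube read $r=d$ and $M=Nb^d$.

Let $f,f'\in\mathcal G_s$ and $u=f-f'$, and let $p'$ be conjugate to $p$. Then

$$W_p(f,f')\le C\sup\Big\{\int\phi u:\ \|\nabla\phi\|_{L^{p'}(f_0)}\le1\Big\}.$$

Indeed, Hahn–Banach gives a field $\mathbf v$ with $u=-\operatorname{div}(f_0\mathbf v)$ whose $L^p(f_0)$ norm is this supremum. The linear path between the two densities stays above $3f_0/4$, so the dynamic transport bound [10, Theorem 8.3.1] applies. After centring, the Gaussian Poincaré inequality in $L^{p'}$ [11] also gives $\|\phi\|_{L^{p'}(f_0)}\le C$.

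Put $R=4\sqrt{\log M}$. Take a smooth partition of unity by translates $\psi_j$, $j\in\mathbb Z^d$, supported in $j+(-1,1)^d$. Regard $u_j=\psi_ju$ as a function on the torus $j+[-2,2]^d$. For $|j|\le R$, the density $f_0$ is within a factor $M^{o(1)}$ of $\epsilon_j=f_0(j)$ on this cube. Since $p'\ge2$, the $H^1$ norm of $\phi$ there is $\lessapprox\epsilon_j^{-1/p'}$. Hölder's inequality handles $|j|>R$. Thus

$$W_p(f,f')\lessapprox M^{-1}+\sum_{|j|\le R}\epsilon_j^{1/p-1}\|u_j\|_{H^{-1}},\qquad\|u_j\|_{H^s}\lessapprox\epsilon_j. \tag{8}$$

Let $r_*=\max\{1,r+\gamma d/2\}$, so that $\beta=(s+1)/(2s+2r_*)$. Let $\phi_j$ list the real Fourier basis functions of index $|k|\le M$, each multiplied by $\langle k\rangle^{-r_*}\psi_j$. Then $\|c\cdot\phi_j\|_{H^r}^2\le C\sum_kc_k^2\langle k\rangle^{-\gamma d}$. The diagonal matrix on the right has $[\gamma]$-norm $O(\log M)$.

*Curved body.* Use (5) with dyadic $\Lambda\in[2R,4R)$. On $\{\varrho\ge-b\}$, the integral of $g(y-bz)$ over the unit cube centred at $j$ is at most $Cb^\alpha\langle j\rangle^{\alpha_+}$. Hence $T_bf\le Cb^\alpha$ there, and a probe for $\phi$ has second moment at most $Cb^{-\kappa}\|\phi\|^2_{H^r}$. With (6), this gives $v_j\lessapprox x_j:=M^{-1/2}$.

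*Cube.* By reflection, assume that $j$ has nonnegative coordinates. With $\mathbf 1=(1,\dots,1)$, use

$$a(y)=(2/b)^d(\partial_1\cdots\partial_d\phi)\big((y-\mathbf 1)/b\big).$$

Its expectation at $X+bz$ is an alternating sum of $2^d$ values of $\phi$, and equals $\phi(z)$ when $|z|<1/b$. Since $M\le b^{-A}$, the bias is smaller than every power of $1/M$. For $t$ in the support of $\psi_j$, the observation density at $\mathbf 1+bt$ is at most

$$\mathbb P(Z_i\ge t_i\text{ for all }i)\le Ce^{-|t|^2/2}\lessapprox\epsilon_j.$$

Thus $\mathbb Ea(Y)^2\lessapprox b^{-d}\epsilon_j\|\phi\|_{H^d}^2$, and $v_j\lessapprox x_j:=(\epsilon_j/M)^{1/2}$.

In both cases, splitting frequencies at $k_j\in[1,M]$ gives

$$\|u_j\|_{H^{-1}}\le Ck_j^{r_*-1}\Big|\int\phi_ju\Big|+Ck_j^{-s-1}\|u_j\|_{H^s}.$$

Take $k_j=(\epsilon_j/x_j)^{1/(s+r_*)}$ when $\epsilon_j\ge x_j$. Otherwise use only the $H^s$ bound. By (8) and Lemma 2.7 with $p_0=1$ and $\Delta_j=\infty$,

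$$\mathcal R_\gamma\lessapprox M^{-1}+\sum_{|j|\le R}\epsilon_j^{1/p}\min\{1,(x_j/\epsilon_j)^{2\beta}\}.$$

There are $M^{o(1)}$ terms. For the curved body put $\theta=\min\{\beta,1/(2p)\}$. Each term is at most $\epsilon_j^{1/p-2\theta}M^{-\theta}\le M^{-\theta}$. For the cube each term is at most $\epsilon_j^{1/p-\beta}M^{-\beta}\le M^{-\beta}$. This completes Theorems 2.1 and 2.2, and Corollary 2.3 follows by substitution. □

## 3 Sharp rates under a moment condition

We now assume only a moment bound on the noise. Three obstructions compete: fine structure near the origin, needles of unit width in the tail, and remote mass that leaves no trace in the sample. We show that together they determine the exponent, for every Wasserstein order below the moment order.

### 3.1 Model and rates

Keep the curved model of Section 2.1. Let $\mathcal P_q$ be the class of all laws with $\mathbb E|Z|^q\le1$, and let $\mathcal P_\infty$ be the class of all laws on the unit ball. Recall $\nu=d+\gamma(d-1)$, and define

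$$\mu=\nu+\kappa+(\alpha+\gamma)_+,\qquad\theta_1=\frac p\mu,\qquad\theta_2=\frac q{2q+\nu},\qquad\theta_3=\frac{q-p}{q-\kappa}.$$

For $q=\infty$ read $\theta_2=1/2$, $\theta_3=1$ and $b^{-q}=\infty$.

**Theorem 3.1.** *Let $1\le p<\infty$ and $\max(p,\kappa)<q\le\infty$, and put $\theta=\min_i\theta_i$. Let $b$ be sufficiently small and $M$ sufficiently large, with $N\le b^{-q}$. If $\alpha+\gamma<0$, assume also $M\le b^{-\mu}$. Then*

$$cM^{-\theta}\le\mathcal R_\gamma(\mathcal P_q)^p\le CM^{-\theta}(\log M)^2 .$$

*The logarithmic factor can be omitted if only one $\theta_i$ attains the minimum and $(\alpha,\gamma)\ne(-\frac12,\frac12)$.*

The condition $N\le b^{-q}$ keeps the largest displacement in the sample bounded in probability over the class. We do not determine the rates beyond the stated range.

When $\alpha+\gamma\ge0$ we have $\mu=2r+\gamma d$, so $\theta_1/p$ is the exponent in (B) at $s=0$. For $W_2$ estimation at a uniform body, that exponent survives exactly when $q\ge(4d-2)/(2d-3)$. In the plane,

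$$\mathcal R_1(\mathcal P_q)\asymp\begin{cases}(Nb)^{-(q-2)/(2q-2)},&2<q<\sqrt6,\\ (Nb)^{-q/(4q+6)},&\sqrt6<q<6,\\ (Nb)^{-1/5},&q>6.\end{cases}$$

The case $q=\infty$, $p=1$ shows when the density bounds in [1] can be dropped for compactly supported noise. In the stated range, the estimation exponent always survives. The testing exponent survives exactly when $\alpha\ge-1/2$, and the modulus exponent exactly when $\alpha\ge0$.

Fournier and Guillin [12] give moment-dependent Wasserstein bounds for direct samples. The terms $\theta_1$ and $\theta_3$ have counterparts there, while $\theta_2$ takes the place of their exponent $1/2$. Wasserstein deconvolution with fixed errors is studied in [13, 14]. Lemma 3.2 below is a spline version of the dyadic couplings in [12, 15]. Control of $W_p^p$ by smooth tests goes back to Rio [16] on the line, and Bołbotowski and Bouchitté [17] treat $p=2$ in every dimension.

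### 3.2 Three lower bounds

*Needles in the tail.* Let $q<\infty$ and $L=M^{1/(2q+\nu)}$. Since $M\le b^{\kappa-q}$, we have $bL^2\le1$. Let $P_0$ have density

$$c_1\big(\langle z\rangle^{-d-q-1}+L^{-d-q}\big)\qquad\text{on }|z|\le4L, \tag{9}$$

with its remaining mass at the origin. Take $\delta=1$ and $\epsilon=c_2L^{-q}$. For small $c_1$ and then small $c_2$, all $P_\omega$ belong to $\mathcal P_q$. By (3), condition (1) holds with a fixed $\vartheta$. Also $P_0(U)\le CL^{-q}$ and $M\epsilon^2=c_2^2L^\nu$. Proposition 2.5 gives $\mathcal R_\gamma^p\gtrsim L^{-q}=M^{-\theta_2}$.

*Fine structure.* If $\alpha+\gamma\ge0$, the bound $M^{-\theta_1}$ follows from (B) with $s=0$. Otherwise $\mu=\nu+\kappa$. Put $L=M^{1/\mu}\le1/b$, and apply Proposition 2.5 to the noise $4LZ$ at scale $b/(4L)$. Use (9) with $q$ replaced by zero, and take $\epsilon=c_2$. The effective sample size is $M(4L)^{-\kappa}\le L^\nu$, so the proposition gives a constant lower bound. The corresponding laws of $Z$ lie in $\mathcal P_\infty$. Undoing the dilation gives $\mathcal R_\gamma^p\gtrsim L^{-p}=M^{-\theta_1}$.

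*Remote mass.* Fix an integer $k>\kappa$ and a unit vector $e$. Let $Q_0$ and $Q_1$ be the laws of $e\,\mathrm{Bin}(k,1/2)/k$ conditioned on an even and an odd count. Then $T_x(Q_0-Q_1)$ is a multiple of a $k$th difference of $g$. Splitting at depth $2x$ gives

$$\|T_x(Q_0-Q_1)\|_1\le Cx^\kappa+Cx^k\int_x^\infty h^{\alpha-k}\,dh\le Cx^\kappa\qquad(0<x\le1).$$

For $q<\infty$, put $L=M^{1/(q-\kappa)}\le1/b$. Give the $L$-fold dilate of $Q_0$ or of $Q_1$ mass $cL^{-q}$, and put the remainder at zero. The two observation densities are at $L^1$ distance at most $Cc/N$. The odd atoms must move at least $L/k$, so $W_p^p\gtrsim L^{p-q}=M^{-\theta_3}$. The two-point bound applies to all three quantities.

For $q=\infty$, use the pair $\frac12(Q_0+Q_1)\pm\epsilon(Q_0-Q_1)$ with $\epsilon=cM^{-1/2}$. It has $H^2\le4\epsilon^2\|T_b(Q_0-Q_1)\|_1\le Cc^2/N$ and $W_p^p\gtrsim\epsilon$. This supplies $\theta_2=1/2$.

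### 3.3 Transport by B-splines

Let $B$ be the tensor cardinal B-spline of a fixed large order $m$, supported on $[0,m]^d$. Put $B_{\ell,k}(z)=B(z/\ell-k)$ for $\ell\in2^{\mathbb Z}$ and $k\in\mathbb Z^d$. Let $\mathcal B_\ell$ contain those $B_{\ell,k}$ whose closed support omits the origin.

**Lemma 3.2.** *For probability measures $P,P'$,*

$$W_p(P,P')^p\le C\sum_\ell\ell^p\delta_\ell,\qquad\delta_\ell=\sum_{\phi\in\mathcal B_\ell}|(P-P')\phi|.$$

*Proof.* The splines of each scale form a nonnegative partition of unity. They satisfy $B_{2\ell,k}=\sum_j\pi_{jk}B_{\ell,j}$, where $\pi_{jk}\ge0$ and $\sum_k\pi_{jk}=1$.

At a small scale $\ell_0$, give a point $z$ the label $k$ with probability $B_{\ell_0,k}(z)$. Pass to successive coarser scales with transition matrix $\pi$. At scale $\ell$ the label has law $(B_{\ell,k}(z))_k$, and the supports increase along the chain. Merge all labels whose support contains the origin into one absorbing label. Points with the same label at scale $\ell$ are within distance $C\ell$.

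Run this chain for both measures. At each scale and label, pair as much of the still unpaired mass as possible, and send the rest forward. Pairing removes equal masses, and the transitions are common. The difference between the unpaired label distributions therefore always equals the difference between the full ones. The mass left after scale $\ell$ is at most $\delta_\ell$, which tends to zero as $\ell\to\infty$. The pairs formed at scale $2\ell$ cost at most $C\ell^p\delta_\ell$, and those formed at $\ell_0$ cost at most $C\ell_0^p$. Let $\ell_0\to0$. □

Divide $\mathcal B_\ell$ into blocks indexed by dyadic $L\ge\max(1,\ell)$. Block $(\ell,L)$ contains the splines whose support has distance in $[L,2L)$ from the origin, with all distances below $2$ assigned to $L=1$. It has $O((L/\ell)^d)$ members, all supported in $|z|\le C_1L$. Write $\phi_{\ell,L}$ for their vector. For laws with bounded $q$th moments, Markov's inequality and Cauchy–Schwarz give

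$$W_p(P,P')^p\le C\sum_{\ell,L}\ell^p\min\big\{L^{-q},\ (L/\ell)^{d/2}|(P-P')\phi_{\ell,L}|\big\}. \tag{10}$$

### 3.4 Probe moments in one block

Let $q<\infty$, and let $\Lambda\le c_0/b$ be dyadic. Draw $Z_0$ once, uniformly from the unit ball, and add $bZ_0$ to every observation. This preserves Wasserstein distances and leaves the $q$th moment at most $2^q$. From now on $Y$ and $Z$ are the translated variables, and $\Sigma$ is computed given $Z_0$. Define

$$M_\ell=\begin{cases}M\ell^\mu,&\ell\le1,\\ M\ell^{\nu+\kappa+q},&\ell>1,\end{cases}\qquad \Theta_\ell=\begin{cases}1,&\ell\le1,\\ 1+\log\min(\ell,\Lambda/\ell),&\ell>1.\end{cases}$$

When $(\alpha,\gamma)=(-\frac12,\frac12)$, take instead $\Theta_\ell=1+\log(1/\ell)$ for $\ell\le1$.

**Lemma 3.3.** *If $C_1L\le\Lambda$, the tests $\phi_{\ell,L}$ have probes from Lemma 2.6 such that, uniformly on $\mathcal P_q$,*

$$(L/\ell)^dN^{-1}\,\mathbb E_{Z_0}\|\Sigma\|_{[\gamma]}\le C\,\Theta_\ell^2\,L^\nu/M_\ell .$$

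*Proof.* Put $\bar q=q-\alpha_+>1$. Fix an integer $m_0\ge\kappa+1$, and write $\|\Psi\|_{(\sigma)}=\|\langle\sigma D_t\rangle^{m_0}\Psi\|_2$.

*One dyadic piece.* Suppose that $\Psi$ is supported in the support of $\chi_T$, where $T\le\Lambda$, and let $0<\sigma\le T$. We claim

$$\mathbb Ea_\Psi(Y)^2\le Cb^{-\kappa}\,T^{-\bar q}\sigma^{-\alpha_--2\kappa}\,\|\Psi\|_{(\sigma)}^2. \tag{11}$$

For $T\ge2$, only noise values with $|Z|\ge T/2$ contribute. If $\alpha\ge0$, the observation density on the support of $a_\Psi$ is therefore at most $Cb^\alpha T^{\alpha-q}$. This bound also holds for $T=1$, and Lemma 2.6 gives (11). If $\alpha<0$, then for every $z$,

$$\int a_\Psi(x+bz)^2g(x)\,dx\le C(b\sigma)^\alpha\big(\|a_\Psi\|_2^2+(b\sigma)^2\|\nabla a_\Psi\|_2^2\big).$$

At depths above $b\sigma$ this is the pointwise bound on $g$. At smaller depths, apply the one-dimensional Sobolev inequality on normal segments of length $b\sigma$ and integrate $h^\alpha$. Multiply by $\mathbb P(|Z|\ge T/2)\le CT^{-q}$, or by one if $T=1$, and use Lemma 2.6 again.

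*Plane-wave energies.* Let $\phi=c\cdot\phi_{\ell,L}$. Fix an integer $m_1\ge m_0+q+2$, take the spline order much larger, and set

$$e_\phi(T)^2=\sum_{i\le m_1}\ell^{2i}\int\!\!\int_{|t|\le2T}|\partial_t^i\Phi_\phi|^2\,dt\,dn.$$

For $T\ge\max(1,\ell)$,

$$e_\phi(T)^2\le C\ell|c|^2,\qquad\text{and}\qquad e_\phi(T)^2\le C\ell\,T/L\ \text{ if $\phi$ is a single spline}. \tag{12}$$

The first bound follows from $\|\partial_t^i\Phi_\phi\|_2=C\|\phi\|_{\dot H^{i+(d-1)/2}}$, scaling and bounded overlap. It implies the second when $L=1$. For $\phi=B_{\ell,k}$ and $z_*=\ell k$, two integrations by parts in $\tau$ give

$$\ell^i|\partial_t^i\Phi_\phi(n,t)|\le C\langle(t-n\cdot z_*)/\ell\rangle^{-2}.$$

The integral of its square over $|t|\le2T$ is at most $C\ell\langle n\cdot z_*/T\rangle^{-3}$. For $L\ge2$ we have $|z_*|\ge L$, and integration in $n$ proves (12).

*Fine scales, $\ell\le1$.* Use the probes (5). Apply (11) to each piece with $\sigma=\ell$, and add the $L^2$ norms. The series $\sum_TT^{(1-\bar q)/2}$ converges. For $\alpha\ge0$, (12) therefore gives

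$$\|\Sigma\|_{\rm op}\le Cb^{-\kappa}\ell^{1-2\kappa},\qquad\operatorname{tr}\Sigma\le Cb^{-\kappa}\ell^{1-2\kappa}L^{d-1}\ell^{-d}. \tag{13}$$

The claim follows from (7).

For $\alpha<0$, split $\Sigma=\sum_x\Sigma_x$ according to the depth of $X$, with dyadic $x\in[\ell,2]$. The layer $x=\ell$ has depth at most $b\ell$, the layer $x=2$ has depth above $b$, and the others have depth in $(bx/2,bx]$.

The first bound in (13) holds for $\Sigma_x$ with an extra factor $x^\alpha$. For $x=\ell$ this follows from (11), and on the other layers $g\le C(bx)^\alpha$.

The restriction of $g$ to layer $x$ has average at most $Cb^\alpha x^\kappa$ on every ball of radius $b$. After averaging over $Z_0$, this layer contributes at most $Cb^\alpha x^\kappa T^{-q}$ to the observation density on the support of the $T$th piece. So the second bound in (13) holds for $\mathbb E_{Z_0}\operatorname{tr}\Sigma_x$ with an extra factor $x^\kappa$.

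By (7) and Jensen's inequality, the total extra factor is $\sum_xx^{\alpha+\gamma}$. It is bounded if $\alpha+\gamma>0$, has order $\ell^{\alpha+\gamma}$ if $\alpha+\gamma<0$, and is logarithmic at $(\alpha,\gamma)=(-\frac12,\frac12)$. These are the values built into $\mu$ and $\Theta_\ell$.

*Coarse scales, $\ell>1$.* Here we make the probe small near $t=0$, where most of the variance would arise. Put $\omega=(q+\kappa)/2$, and choose an integer $j\ge0$ with $j\le\omega\le j+1$. Let $\Pi(n,t)$ be the degree-$j$ Taylor polynomial of $\Phi_\phi$ at $t=0$.

The function $\int\Pi(n,n\cdot z)\,dn$ is the Taylor polynomial of $\phi$ at the origin, which is zero. Also $\Pi(-n,-t)=\Pi(n,t)$. We may therefore replace $\Phi_\phi$ by $\Phi_\phi-\Pi$ in (5). Taylor's theorem and the Sobolev inequality on $|t|\le2\ell$ give

$$\|\chi_T(\Phi_\phi-\Pi)\|_{(T)}\le C(T/\ell)^{j+3/2}e_\phi(\ell)\qquad(T\le\ell),$$

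$$\|\chi_T\Pi\|_{(T)}\le C(T/\ell)^{j+1/2}e_\phi(\ell),\qquad\|\chi_T\Phi_\phi\|_{(\ell)}\le Ce_\phi(T)\qquad(T>\ell).$$

Apply (11) with the indicated values of $\sigma$. The resulting probe has root second moment at most $Cb^{-\kappa/2}\ell^{-\omega-1/2}$ times

$$e_\phi(\ell)\Big[\sum_{1\le T\le\ell}(T/\ell)^{j+1-\omega}+\sum_{\ell<T\le\Lambda}(T/\ell)^{j-\omega}\Big]+\sum_{T>\ell}(T/\ell)^{-\bar q/2}e_\phi(T).$$

The bracket is bounded unless $\omega$ is an integer. In that case the better of the choices $j=\omega-1$ and $j=\omega$ bounds it by $C\Theta_\ell$. By (12),

$$\|\Sigma\|_{\rm op}\le C\Theta_\ell^2b^{-\kappa}\ell^{-q-\kappa},\qquad\operatorname{tr}\Sigma\le C\Theta_\ell^2b^{-\kappa}\ell^{-q-\kappa}(L/\ell)^{d-1}.$$

Now (7) completes the proof. □

### 3.5 Summation over blocks

For $q<\infty$, take a dyadic $\Lambda\asymp M^{1/(q-\kappa)}$ with $\Lambda\le c_0/b$. This is possible because $N\le b^{-q}$. Then $\mathbb E[|Z|^\kappa;|Z|>\Lambda]\le C/M$, so (6) bounds every squared bias by $C\|\Sigma\|_{\rm op}/N$.

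Retain the blocks with $\ell\ge M^{-1/\mu}$ and $C_1L\le\Lambda$. The others contribute at most $C(M^{-p/\mu}+\Lambda^{p-q})$ to (10). Lemma 2.7 with $p_0=p$ and Lemma 3.3 give

$$\mathcal R_\gamma^p\lesssim M^{-\theta_1}+M^{-\theta_3}+\sum_{M^{-1/\mu}\le\ell\le\Lambda}\Theta_\ell\,\ell^p\sum_L\min\big\{L^{-q},(L^\nu/M_\ell)^{1/2}\big\}.$$

The two terms in the minimum meet at $L^{2q+\nu}=M_\ell$, so the inner sum is $O(M_\ell^{-\theta_2})$.

The dyadic sequence $\ell^pM_\ell^{-\theta_2}$ is geometric on each side of $\ell=1$, with ratios independent of $M$. Its orders at $\ell=M^{-1/\mu}$, $\ell=1$ and $\ell=\Lambda$ are

$$M^{-\theta_1},\qquad M^{-\theta_2},\qquad M^{-\theta_3}.$$

This proves the upper bound with the factor $(\log M)^2$.

Suppose now that the minimum is attained once and $(\alpha,\gamma)\ne(-\frac12,\frac12)$. A side with ratio one has equal endpoint exponents, so it is negligible. On any other side the terms decay geometrically from one endpoint. The factor $\Theta_\ell$ grows at most linearly in the number of steps from that endpoint, so it is absorbed. The sum is then $O(M^{-\theta})$.

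For $q=\infty$, take $\Lambda$ to be a large constant and apply Lemma 3.3 with any admissible finite moment order. There is no bias, and only boundedly many values of $L$ carry mass. The bound becomes

$$\mathcal R_\gamma^p\lesssim M^{-\theta_1}+\sum_{M^{-1/\mu}\le\ell\le\Lambda}\Theta_\ell\,\ell^p(M\ell^\mu)^{-1/2}.$$

Apart from $\Theta_\ell$, the terms are geometric with endpoint orders $M^{-\theta_1}$ and $M^{-1/2}$. This completes the proof of Theorem 3.1. □
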